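\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\eps{\varepsilon}
\def\P{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Price of Scheduling Abstraction for GPS\\ in Stochastic Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic network calculus (SNC) obtains per-flow bounds by replacing the scheduler with a service process that does not depend on the flow of interest. Ciucu, Poloczek, and Schmitt asked whether this abstraction can be tight for Generalized Processor Sharing (GPS). This paper answers the question for stable fluid GPS servers, in terms of the extra capacity needed to bring the best service-process bound down to the true violation probability. With two independent classes and arbitrary stationary cross traffic, any amount suffices up to a constant factor. At capacity $(1+\eps)C$, an explicit service process yields backlog and delay bounds of at most $1+1/\eps$ times the true probabilities at capacity $C$, and the order $1/\eps$ is optimal. With three independent stationary classes, no choice of service process gives such a guarantee for small $\eps$. With any number of classes and no statistical assumptions, a second explicit service process closes the gap on every sample path, at the cost of a capacity factor $(3+\sqrt5)/2\approx2.618$. This constant is optimal for backlog bounds, even for stationary traffic, when the number of classes is unrestricted and the cross classes may depend on one another.
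\end{abstract}

\section{Introduction}
Much of the scope of the stochastic network calculus (SNC) comes from \textit{scheduling abstraction} (see Chang~\cite{Chang} and Ciucu and Schmitt~\cite{CS12}). The server, the scheduler, and the competing traffic are summarized in a \textit{service process}, which is valid whatever the flow of interest sends. The rest of the analysis is then the same for all schedulers, and it extends to tandem networks by convolution.

Ciucu, Poloczek, and Schmitt~\cite{CPS} examined how much accuracy this approach gives up. For FIFO, static priority (SP), and EDF scheduling they traced the looseness of existing bounds to the Union Bound, and they obtained bounds close to simulations by using martingales instead. For Generalized Processor Sharing (GPS) their bounds stayed loose. They left open whether a tight service process for GPS was still to be found, or whether separating the service from the flow's own arrivals is unsuited to GPS. In the second case no progress in probabilistic technique could repair the calculus.

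The literature on GPS does not decide between the two. In the deterministic setting, Parekh and Gallager~\cite{PG} treated token-bucket traffic, and Burchard and Liebeherr~\cite{BL} found the best possible strict service curve for concave envelopes. Their optimality is in the worst case over all traffic within the envelopes. Li \textit{et al.}~\cite{LBL} gave a statistical service curve, also under a concavity assumption. Matching upper and lower bounds on probabilities are mostly asymptotic and tied to a traffic model. For two classes, see Zhang~\cite{Z97} and Bertsimas \textit{et al.}~\cite{BPT} for light tails, Borst \textit{et al.}~\cite{BBJ} and D\c{e}bicki \textit{et al.}~\cite{DLMS} for heavy tails, and Mandjes and van Uitert~\cite{MU} and Lieshout and Mandjes~\cite{LM} for many Gaussian sources. For more classes, Zhang~\cite{Z98} gave upper and lower bounds on the decay rate. We know of no earlier distribution-free guarantee for a GPS service process, and of no lower bound that applies to all of them.

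This paper provides both. We measure looseness in units of capacity, following the idea of resource augmentation from online scheduling (Kalyanasundaram and Pruhs~\cite{KP}, Edmonds~\cite{Edmonds}). The \textit{price} of scheduling abstraction, for a family of systems, is the infimum of the factors $\kappa\geq1$ with the following property: the best service-process bound at capacity $\kappa C$ is at most a constant times the true violation probability at capacity $C$, uniformly over the family and over backlog and delay targets. For fluid GPS with stationary traffic, and a flow of interest independent of the cross traffic, we prove the following.
\begin{enumerate}
\item With two classes, which is the model of~\cite{CPS}, the price is $1$. The constant is at most $1+1/\eps$ for $\kappa=1+\eps$ (Theorem~\ref{th:two}), and no service process improves its order (Theorem~\ref{th:eps}). No Markov, mixing, or light-tail assumption is needed.
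\item With three classes the price exceeds $1$, even if all three are independent (Theorem~\ref{th:three}).
\item With arbitrarily many classes, arbitrary weights, and possibly dependent cross classes, the price is exactly $(3+\sqrt5)/2$ (Theorems~\ref{th:any} and~\ref{th:golden}). The upper bound holds on every sample path. The lower bound concerns backlog; for delay alone we prove that the price is at least $2$.
\end{enumerate}
Both possibilities raised in~\cite{CPS} therefore occur. The abstraction is sharp for two classes and inherently lossy from three classes on. The loss, however, is bounded by an absolute constant, whereas the usual guaranteed-rate service process can underestimate the service by a factor as large as the total weight divided by the flow's own weight.

Section~\ref{sec:step} explains informally why GPS is hard to abstract, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the two upper bounds and then the three lower bounds. Section~\ref{sec:concl} concludes. The Appendix extends the upper bounds to tandem networks and collects two auxiliary results.

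\section{The First Bounding Step in SNC and One Obstruction}\label{sec:step}
A per-flow analysis in SNC starts by bounding the backlog of a flow $A$ as
\begin{equation}
B(t)\leq\sup_{s\leq t}\left\{A(s,t)-S(s,t)\right\}~,\label{eq:first}
\end{equation}
where $S$ is a service process. The tail of the right-hand side is then estimated, e.g., by the Union and Chernoff bounds or by martingales. We study the loss in Eq.~(\ref{eq:first}) itself, which no later step can recover.

For a low-priority flow under SP there need be no loss. The capacity left over by the other flows does not depend on $A$, and taking it as $S$ gives equality. Under GPS, in contrast, a flow can build up a backlog in \textit{another} queue without queueing itself, and this backlog later competes with it.

As an example, let two classes with equal weights share a server of capacity $2$. The cross class sends at rate $2$ for one time unit, and then at rate $1-\eta$ for a long time, where $\eta>0$ is small. Consider two behaviors of the flow of interest. The path $A'$ sends at rate $1$ throughout. The path $A''$ sends only a short burst at rate $1+\eta$, during the second phase. Neither is ever queued, although $A'$ creates a cross backlog that lasts for about $1/\eta$ time units. A third path $\tilde A$ follows $A'$, pauses briefly, and then sends the burst of $A''$. The burst now meets the cross backlog, and it is queued.

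With a suitable pause, $\tilde A(s,t)\leq\max\{A'(s,t),A''(s,t)\}$ for all $s$, where $t$ is the end of the burst. The right-hand side of Eq.~(\ref{eq:first}) commutes with such maxima. Every service process must therefore predict a backlog for $A'$ or for $A''$, although neither has one.

An exact service process for GPS thus does not exist. What remains to be determined is how much this obstruction matters for stationary traffic, and how much extra capacity removes it.

\section{Queueing Model}\label{sec:model}
Time is continuous and ranges over $\mathbb{R}$. A server of capacity $C$ is shared by $N$ classes with weights $\phi_1,\dots,\phi_N>0$. Class $1$ is the \textit{through flow}, and the others form the \textit{cross traffic}. The cumulative arrivals $A_j$ and departures $D_j$ are non-decreasing and locally absolutely continuous, with rates $a_j$ and $x_j$. The backlogs are $B_j=A_j-D_j\geq0$. We write $A_j(s,t):=A_j(t)-A_j(s)$, and likewise for departures. We also write $[z]_+:=\max\{z,0\}$, and $\phi(E):=\sum_{j\in E}\phi_j$ for a set of classes $E$.

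The input is \textit{stable at $C$} if
\begin{equation*}
\limsup_{u\to\infty}\frac1u\sum_jA_j(-u,0)<C~.
\end{equation*}
The total backlog is then given by Reich's equation, and it vanishes at arbitrarily early times. For random input, stability is meant almost surely, and \textit{stationary} means having stationary increments.

Define the \textit{level} $y:=\max_jx_j/\phi_j$. GPS requires that, at almost every time, $\sum_jx_j\leq C$ and
\begin{equation}
B_j>0\quad\Longrightarrow\quad x_j=\phi_jy~~\textrm{and}~~\sum_ix_i=C~.\label{eq:gps}
\end{equation}
These rules determine the departures (see Dupuis and Ramanan~\cite{DR}, or~\cite{BL}). In particular, a backlogged class $j$ is served at least at its guaranteed rate $C\phi_j/\sum_i\phi_i$. We often use that an absolutely continuous function has derivative zero almost everywhere (a.e.) on any set where it is constant. For instance, $x_j=a_j$ a.e.\ on $\{B_j=0\}$.

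The \textit{reference system} is the server of capacity $C$ fed by the cross traffic alone. Its quantities are denoted by $D_j^0$, $B_j^0$, $x_j^0$, and $y^0$. At equal capacity, $B_j^0\leq B_j$ by Lemma~\ref{lm:mono} in the Appendix.

A \textit{service process for capacity $C$} is a real-valued bivariate process $S(s,t)$, $s\leq t$, determined by the cross traffic, such that the GPS server of capacity $C$ satisfies
\begin{equation}
D_1(t)\geq A_1*S(t):=\inf_{s\leq t}\left\{A_1(s)+S(s,t)\right\}\label{eq:sp}
\end{equation}
for all $t$ and \textit{all} paths $A_1$ that keep the input stable. This is the notion used in~\cite{CPS}. We allow $S$ to depend on the future of the cross traffic, on the laws of all flows, and on the performance target. The only regularity required is that the events below be measurable.

For $\sigma,d\geq0$ define
\begin{equation*}
p_C(\sigma,d):=\P\big(A_1(-d)-D_1(0)>\sigma\big)~,\qquad
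\bar p_S(\sigma,d):=\P\big(A_1(-d)-A_1*S(0)>\sigma\big)~,
\end{equation*}
where $D_1$ is taken at capacity $C$. Thus $p_C(\sigma,0)$ is the probability that the through flow's backlog exceeds $\sigma$, and $p_C(0,d)$ is the probability that its virtual delay exceeds $d$. If $S$ is a service process for capacity $C$, then $p_C\leq\bar p_S$, and $\bar p_S$ is the SNC bound when all later steps are carried out exactly.

\section{SNC Bounds for GPS}\label{sec:main}
We first treat two classes, and then any number of classes. Afterwards we show that neither result can be improved by a different choice of service process.

\subsection{Two Classes}\label{sec:two}
Let $N=2$ and $\phi_1+\phi_2=1$, and write $c_i:=\phi_iC$. Define
\begin{equation}
S_C(s,t):=c_1(t-s)+\inf_{r\leq s}~\max_{s\leq u\leq t}\big[c_2(u-r)-A_2(r,u)\big]_+~.\label{eq:SC}
\end{equation}
The second term is the capacity that the cross class would leave unused during $[s,t]$ on a private link of rate $c_2$.

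\begin{theorem}{(\textsc{Two-Class Tightness})}\label{th:two}
The process $S_C$ is a service process for capacity $C$. Assume that $A_2$ is stationary, that $A_1$ is independent of $A_2$, and that the input is stable at $C$. Then for all $\eps>0$ and $\sigma,d\geq0$
\begin{equation}
p_{(1+\eps)C}(\sigma,d)~\leq~\bar p_{S_{(1+\eps)C}}(\sigma,d)~\leq~\Big(1+\frac1\eps\Big)\,p_C(\sigma,d)~.\label{eq:two}
\end{equation}
\end{theorem}

\medskip

The factor in Eq.~(\ref{eq:two}) does not depend on the traffic, the weights, the load, or the target. Consider, therefore, any asymptotic regime in which $-\log p_C$, divided by a speed that tends to infinity, has a limit that is left-continuous in the normalized capacity. Applying the theorem at $C/(1+\eps)$ and letting $\eps\to0$ shows that $\bar p_{S_C}$ has the same limit. This applies to large-buffer and many-sources regimes alike, and also to long-range dependent traffic.

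Serving the cross class at its guaranteed rate is a familiar way to obtain upper bounds, and starting it from an empty queue is a familiar way to obtain lower bounds (see, e.g.,~\cite{dVK,Z97,BBJ,DLMS}). The example in Section~\ref{sec:step} shows that the two can differ on a given sample path. The new ingredient is the next lemma, which compares them in distribution. Its proof combines a version of Riesz's rising sun argument with the maximal ergodic inequality.

For a continuous path $Y$ let
\begin{equation*}
L(s,t):=\inf_{r\leq s}\Big[Y(r)-\min_{[s,t]}Y\Big]_+~,\qquad L^\circ(s,t):=Y(s)-\min_{[s,t]}Y~.
\end{equation*}
For a queue with net input $Y$, these are the unused capacities in $[s,t]$ when the queue starts in the remote past and when it starts empty at $s$, respectively.

\begin{lemma}{(\textsc{Shift Comparison})}\label{lm:shift}
Let $Y$ be continuous with stationary increments, and let $Y(t)-Y(s)\leq R(t-s)$ for all $s\leq t$ and some $R>0$. Let $I$ be a countable set of pairs $s\leq t$, and let $z:I\to[-\infty,\infty]$ be deterministic. Then for all $\delta>0$
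\begin{equation*}
\P\Big(\exists(s,t)\in I:L(s,t)+\delta(t-s)<z(s,t)\Big)\leq\Big(1+\frac R\delta\Big)\,\P\Big(\exists(s,t)\in I:L^\circ(s,t)<z(s,t)\Big)~.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $\xi(b)$ be the indicator that the shifted path $Y(\cdot-b)$ belongs to the event on the right. By Theorem~\ref{th:max} in the Appendix, it suffices to show that the event on the left implies
\begin{equation}
\sup_{\Lambda>0}\frac1\Lambda\int_0^\Lambda\xi(b)\,db\geq\frac{\delta}{R+\delta}~.\label{eq:dens}
\end{equation}
Fix a path and a pair $(s,t)$ that realize the event on the left, and let $T:=t-s$. Choose $r\leq s$ such that
\begin{equation*}
l:=\Big[Y(r)-\min_{[s,t]}Y\Big]_+<z(s,t)-\delta T~.
\end{equation*}
If $Y(s)\leq Y(r)$, then $L^\circ(s,t)<z(s,t)$. By continuity $\xi(b)=1$ for all small $b$, and Eq.~(\ref{eq:dens}) holds.

Assume now that $Y(s)>Y(r)$, so that $r<s$. Let $Z(u):=Y(u)+\delta u$ and
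\begin{equation*}
F(v):=\min\Big\{Y(r)+\delta s,~\min_{[v,s]}Z\Big\}~,\quad r\leq v\leq s~.
\end{equation*}
The function $F$ is non-decreasing and $(R+\delta)$-Lipschitz. It is locally constant outside the closed set $G:=\{v\in[r,s]:F(v)=Z(v)\}$. Moreover, $F(r)\leq Y(r)+\delta r$ and $F(s)=Y(r)+\delta s$. Hence $G$ has measure at least $\frac{\delta}{R+\delta}(s-r)$.

Take $v\in G$ and $u\in[v,v+T]$. If $u\leq s$, then $Z(v)\leq Z(u)$, and so $Y(v)-Y(u)\leq\delta T$. If $u>s$, then $u\leq t$ and $s-v\leq T$. In that case $Y(v)\leq Y(r)+\delta(s-v)$ gives $Y(v)-Y(u)\leq l+\delta T$. It follows that $L^\circ(v,v+T)<z(s,t)$, and so $\xi(s-v)=1$. This proves Eq.~(\ref{eq:dens}), with $\Lambda=s-r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:two}]
We first verify Eq.~(\ref{eq:sp}). Fix $t$, let $s\leq t$ be the last time with $B_1(s)=0$, and let $r\leq s$ be the last time with $B_2(r)=0$. Then $D_2(r,s)\geq c_2(s-r)$. On $(s,t)$ we have $x_1+x_2=C$ and $x_2\leq c_2$. Therefore $D_2(s,t)\leq c_2(t-s)$ and, for every $u\in[s,t]$,
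\begin{equation*}
D_2(s,t)\leq A_2(r,u)-c_2(s-r)+c_2(t-u)~.
\end{equation*}
Subtracting from $C(t-s)$ gives $D_1(s,t)\geq S_C(s,t)$. Since $D_1(s)=A_1(s)$, Eq.~(\ref{eq:sp}) follows, and so does the first inequality in Eq.~(\ref{eq:two}).

Next let $Y(t):=D_2^0(t)-c_2t$. This process has stationary increments and slope at most $C-c_2=c_1$. Since $D_2^0(t)=\inf_{v\leq t}\{A_2(v)+C(t-v)\}$ and $C\geq c_2$, the paths $Y(t)$ and $A_2(t)-c_2t$ have the same running infimum $m(t)$. The function $L$ depends on a path only through $m$: it equals $m(s)-m(t)$ if $m$ is finite, and $0$ otherwise. Hence $S_C(s,t)=c_1(t-s)+L(s,t)$. The second term in Eq.~(\ref{eq:SC}) is non-decreasing in $c_2$, so
\begin{equation}
S_{(1+\eps)C}(s,t)\geq c_1(t-s)+L(s,t)+\eps c_1(t-s)~.\label{eq:lowS}
\end{equation}

We claim that, at capacity $C$ and for all $s\leq t$,
\begin{equation}
D_1(s,t)\leq U_C(s,t):=c_1(t-s)+L^\circ(s,t)~.\label{eq:U}
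\end{equation}
Note that $x_1\leq c_1$ whenever $B_2>0$. This proves the claim if $B_2$ has no zero in $[s,t]$. Otherwise let $u$ be its last zero there. We have $D_2\leq D_2^0\leq A_2$, with equalities at $u$, and so $D_2(s,u)\geq D_2^0(s,u)$. Thus
\begin{equation*}
D_1(s,t)\leq C(u-s)-D_2^0(s,u)+c_1(t-u)=c_1(t-s)+Y(s)-Y(u)~,
\end{equation*}
which proves Eq.~(\ref{eq:U}). Since $D_1\leq A_1$, we obtain $D_1\leq A_1*U_C$, and hence $\bar p_{U_C}\leq p_C$.

Finally, condition on $A_1$. By continuity, the convolutions at time $0$ can be restricted to rational $s\leq0$. Apply Lemma~\ref{lm:shift} to the pairs $(s,0)$, with $R=c_1$, $\delta=\eps c_1$, and
\begin{equation*}
z(s,0)=A_1(-d)-A_1(s)-\sigma-c_1|s|~.
\end{equation*}
Together with Eq.~(\ref{eq:lowS}), this gives $\bar p_{S_{(1+\eps)C}}\leq(1+1/\eps)\,\bar p_{U_C}$, which completes the proof.
\end{IEEEproof}

Lemma~\ref{lm:shift} also brings $S_C$ within reach of existing martingale bounds.

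\begin{corollary}{(\textsc{Reduction to SP})}\label{cor:sp}
Under the assumptions of Theorem~\ref{th:two}, let $a_2\leq c_2+R$ for some $R>0$. Then for all $\alpha\in[0,1]$ and $\delta>0$
\begin{equation*}
p_C(0,d)\leq\Big(1+\frac R\delta\Big)\,\P\Big(\sup_{s\leq-d}\big\{A_1(s,-d)+\alpha A_2(s,0)-(c_1+\alpha c_2-\delta)|s|\big\}>0\Big)~.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Since $S_C\geq0$, only $s\leq-d$ contribute to $\bar p_{S_C}(0,d)$. Condition on $A_1$, and apply Lemma~\ref{lm:shift} with $Y(t)=A_2(t)-c_2t$ and $z(s,0)=A_1(s,-d)-(c_1-\delta)|s|$. Then use $L^\circ(s,0)\geq\alpha\left(Y(s)-Y(0)\right)$.
\end{IEEEproof}

The event on the right is the SP sample-path event of~\cite{CPS}, with the cross traffic scaled by $\alpha$. For Markov fluid arrivals it can be evaluated by the martingale method developed there. The values $\alpha=0$ and $\alpha=1$ correspond to the two service processes that~\cite{CPS} considers for GPS, and the corollary makes all values in between available.

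\subsection{Any Number of Classes}\label{sec:any}
Now let $N$ and the weights be arbitrary. Let $w(u)$ be the total weight of the classes that are backlogged at time $u$ in the reference system, and define
\begin{equation}
S^0(s,t):=\int_s^t\frac{\phi_1C}{\phi_1+w(u)}\,du~.\label{eq:S0}
\end{equation}
From here on $\gamma:=(1+\sqrt5)/2$, so that $\gamma^2=\gamma+1=(3+\sqrt5)/2$.

\begin{theorem}{(\textsc{Sample-Path Tightness up to $\gamma^2$})}\label{th:any}
Let the cross traffic be stable at $C$. Then $S^0$ is a service process for capacity $\gamma^2C$. If the whole input is stable at $C$, then the through flow's departures at the two capacities satisfy, on every sample path,
\begin{equation}
D_1^{(C)}~\leq~A_1*S^0~\leq~D_1^{(\gamma^2C)}~.\label{eq:sandwich}
\end{equation}
In that case $p_{\gamma^2C}(\sigma,d)\leq\bar p_{S^0}(\sigma,d)\leq p_C(\sigma,d)$ for all $\sigma,d\geq0$, whatever the joint law of the arrivals.
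\end{theorem}

\medskip

In other words, GPS is a $(\min,+)$ linear system for each flow, up to a constant factor in capacity.

The difficulty is that a heavy through flow can take almost the whole server for a while. It then causes backlogs in many classes that $w$ does not count, and these can in turn cause backlogs in further classes. The next lemma bounds the total weight of such classes. We normalize $C=1$ and call the server of capacity $\gamma^2$ the \textit{fast system}. In the lemma, $B_j$, $D_j$, $x_j$, and $y$ refer to it.

\begin{lemma}{(\textsc{Weight of the Induced Backlogs})}\label{lm:key}
Suppose that the fast system is empty at some time $t_0\leq t$, and that $D_1(u,t)\leq t-u$ for all $u\in[t_0,t]$. Then the cross classes with $B_j(t)>0=B_j^0(t)$ have total weight at most $w(t)/\gamma$.
\end{lemma}

\begin{IEEEproof}
All sets of classes in this proof consist of cross classes. Let $e_j:=B_j-B_j^0$, so that $\dot e_j=x_j^0-x_j$. For each $j$ with $B_j^0(t)>0$, let $b_j<t$ be the last zero of $B_j^0$ before $t$. For $u\in[t_0,t]$ define
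\begin{equation*}
J(u):=\{j:B_j^0(t)>0,~b_j\leq u\}~,\quad\beta(u):=\phi(J(u))~,\quad E(u):=\{j\notin J(u):e_j(u)>0\}~.
\end{equation*}
The claim is that $\phi(E(t))\leq\beta(t)/\gamma$. Suppose that it fails.

The function $\phi(E(u))-\beta(u)/\gamma$ is lower semicontinuous, and it is non-positive at $t_0$. There is thus a last time $u_0<t$ at which it is non-positive. Let $O:=E(u_0)$ and $\beta_0:=\beta(u_0)$. Then
\begin{equation}
\phi(O)\leq\frac{\beta_0}\gamma\qquad\textrm{and}\qquad\phi\big(E(u)\setminus O\big)>\frac{\beta(u)-\beta_0}\gamma\geq0\quad\forall u\in(u_0,t]~.\label{eq:above}
\end{equation}
With $\lambda:=\gamma^{-2}$ and $\Delta(u):=\int_{u_0}^u(y^0-y)$, define on $[u_0,t]$ the potential
\begin{equation*}
\Psi(u):=\beta_0\Delta(u)+\sum_{j\notin O\cup J(u)}\max\{e_j(u),\lambda e_j(u)\}~.
\end{equation*}

\textit{Boundary values and jumps.} By the definition of $O$ we have $\Psi(u_0)\leq0$. When a class $j$ enters $J$ we have $e_j(b_j)=B_j(b_j)\geq0$, so the finitely many jumps of $\Psi$ are downward.

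Next, $\Delta$ has no minimizer in $(u_0,t]$. Indeed, for $u\in(u_0,t]$ pick $j\in E(u)\setminus O$. Then $e_j(u_0)\leq0<e_j(u)$; let $v\in[u_0,u)$ be the last zero of $e_j$ before $u$. Class $j$ is backlogged in the fast system on $(v,u)$, and so
\begin{equation*}
0<e_j(u)\leq\phi_j\big(\Delta(u)-\Delta(v)\big)~.
\end{equation*}
It follows that $\Delta(t)\geq\Delta(u_0)=0$. Moreover, $e_j(t)\geq0$ for all $j\notin J(t)$, and $E(t)\setminus O$ is non-empty. Hence $\Psi(t)>0$.

\textit{Drift.} We show that, a.e.\ on $(u_0,t)$,
\begin{equation}
\dot\Psi\leq\frac{x_1-1}{\gamma}~.\label{eq:drift}
\end{equation}
Split the classes outside $O\cup J(u)$ according to the sign of $e_j(u)$.
\begin{itemize}
\item The positive classes, of total weight $w_+$, are backlogged in the fast system. Their total service rate is $w_+y$ there, and some $X_+\leq w_+y^0$ in the reference system.
\item The negative classes, of total weight $w_-$, are backlogged in the reference system. Their total service rate is $w_-y^0$ there, and some $X_-\leq w_-y$ in the fast system.
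\item The remaining classes have, a.e., the same total service rate $z$ in both systems.
\end{itemize}
Therefore
\begin{equation}
\dot\Psi=\big[X_++(\beta_0+\lambda w_-)y^0\big]-\big[(w_++\beta_0)y+\lambda X_-\big]~.\label{eq:dPsi}
\end{equation}
The classes in $J(u)$ are backlogged in the reference system for a.e.\ $u$. The fast system is busy, since $w_+>0$. Writing $\beta=\beta(u)$ and using $\phi(O)\leq\beta_0/\gamma$, the two capacities give
\begin{equation}
\Gamma^0:=X_++(w_-+\beta)y^0\leq1-z~,\qquad
\Gamma:=\Big(w_++\beta+\frac{\beta_0}\gamma\Big)y+X_-\geq\gamma^2-x_1-z~.\label{eq:caps}
\end{equation}

Set
\begin{equation*}
m:=w_++\beta_0+\lambda w_-~,\quad M:=w_++\beta+w_-~,\quad P:=\frac mM~,\quad Q:=\frac{m}{M+\beta_0/\gamma}~.
\end{equation*}
By Eq.~(\ref{eq:above}) we have $\beta\leq\beta_0+\gamma w_+$, which gives $M+\gamma\beta_0\leq\gamma^2m$. This implies both $P\geq\lambda$ and $M+\beta_0/\gamma\leq m+M/\gamma$. Hence
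\begin{equation}
\lambda\leq\frac{\gamma P}{1+\gamma P}\leq Q\leq P\leq1~.\label{eq:PQ}
\end{equation}
The two brackets in Eq.~(\ref{eq:dPsi}) satisfy
\begin{align*}
X_++(\beta_0+\lambda w_-)y^0&=P\,\Gamma^0-(1-P)(w_+y^0-X_+)\leq P\,\Gamma^0~,\\
(w_++\beta_0)y+\lambda X_-&=Q\,\Gamma+(Q-\lambda)(w_-y-X_-)\geq Q\,\Gamma~.
\end{align*}
With Eq.~(\ref{eq:caps}) and $Q\leq P$ we obtain $\dot\Psi\leq P-Q(\gamma^2-x_1)$.

This bound and the right-hand side of Eq.~(\ref{eq:drift}) are affine in $x_1\in[0,\gamma^2]$, so it suffices to compare them at the endpoints. At $x_1=\gamma^2$ we need $P\leq1$, which holds. At $x_1=0$, by Eq.~(\ref{eq:PQ}), it suffices that
\begin{equation*}
P-\frac{\gamma^3P}{1+\gamma P}\leq-\frac1\gamma\qquad\forall P\in[\lambda,1]~.
\end{equation*}
The left-hand side is convex in $P$, and it equals $-1/\gamma$ at both $P=\lambda$ and $P=1$. This proves Eq.~(\ref{eq:drift}).

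Integrating Eq.~(\ref{eq:drift}) yields
\begin{equation*}
0<\Psi(t)-\Psi(u_0)\leq\frac{D_1(u_0,t)-(t-u_0)}\gamma\leq0~,
\end{equation*}
which is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:any}]
Let $C=1$. At capacity $1$, a class that is backlogged in the reference system is also backlogged when the through flow is present. Thus $x_1+wy\leq1$ and $x_1\leq\phi_1y$, which give $x_1\leq\phi_1/(\phi_1+w)$. Hence $D_1(t)\leq A_1(s)+S^0(s,t)$ for all $s\leq t$. This is the first inequality in Eq.~(\ref{eq:sandwich}).

Now consider the fast system, and a time $t_0$ at which it is empty. For $t\geq t_0$ let
\begin{equation*}
F(t):=\min_{t_0\leq s\leq t}\left\{A_1(s)+S^0(s,t)\right\}~.
\end{equation*}
Then $A_1*S^0\leq F\leq A_1$, and $0\leq F(t)-F(u)\leq S^0(u,t)\leq t-u$ for $t_0\leq u\leq t$. Since $t_0$ can be taken arbitrarily early, it suffices to show that $\chi:=D_1-F$ is non-negative. Note that $\chi$ is absolutely continuous and $\chi(t_0)=0$.

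Consider a time $t$ with $\chi(t)=\min_{[t_0,t]}\chi<0$. Then $B_1(t)>0$, and $D_1(u,t)\leq F(t)-F(u)\leq t-u$ for all $u\in[t_0,t]$. By Lemma~\ref{lm:key}, the cross classes that are backlogged in at least one of the two systems have total weight at most $w+w/\gamma=\gamma w$. For a.e.\ such $t$, the other cross classes satisfy $x_j=a_j=x_j^0$, so their total rate is at most $1$. Therefore
\begin{equation*}
\gamma^2\leq1+(\phi_1+\gamma w)y\leq1+\gamma(\phi_1+w)y~.
\end{equation*}
This gives $x_1=\phi_1y\geq\phi_1/(\phi_1+w)\geq\dot F$, that is, $\dot\chi(t)\geq0$.

The running minimum of $\chi$ is absolutely continuous and non-increasing. Its derivative equals $\dot\chi$ a.e.\ at the times just considered, and it vanishes a.e.\ elsewhere. The running minimum is thus identically zero, which completes the proof.
\end{IEEEproof}

\subsection{Lower Bounds for All Service Processes}\label{sec:lower}
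The next lemma formalizes the obstruction from Section~\ref{sec:step}.

\begin{lemma}{(\textsc{Splicing})}\label{lm:splice}
Let $S$ be a service process for capacity $C'$. Fix $t$, $\sigma$, $d$, and a path of the cross traffic that is stable at $C'$. Let $\mathcal A'$ and $\mathcal A''$ be sets of through-flow paths. Suppose that for all $A'\in\mathcal A'$ and $A''\in\mathcal A''$ there is a path $\tilde A$ of finite total volume such that
\begin{equation}
\tilde A(t-d)-\tilde A(s)\leq\max\left\{A'(t-d)-A'(s),~A''(t-d)-A''(s)\right\}\quad\forall s\leq t~,\label{eq:env}
\end{equation}
and whose departures at capacity $C'$ satisfy $\tilde A(t-d)-\tilde D(t)>\sigma$. Then the set $\{A:A(t-d)-A*S(t)>\sigma\}$ contains all of $\mathcal A'$ or all of $\mathcal A''$.
\end{lemma}

\begin{IEEEproof}
By Eq.~(\ref{eq:sp}), $\tilde A(t-d)-\tilde A(s)-S(s,t)>\sigma$ for some $s\leq t$. By Eq.~(\ref{eq:env}), the same holds for $A'$ or for $A''$. Hence no pair $(A',A'')$ has both members outside the set.
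\end{IEEEproof}

Our three constructions have a common form. The cross traffic periodically repeats a finite \textit{pattern}, possibly on top of a constant-rate class. The through flow periodically alternates between a constant-rate \textit{stretch} and a \textit{burst}, with silent gaps in between. The phases of the through flow and of the cross traffic are uniform and independent, so the two are stationary and independent.

Apart from patterns and bursts, the total rate is at most $C-\eta$ for some $\eta>0$. Let $V$ be the volume of one pattern plus one burst. We make all gaps, both between patterns and within the through flow, longer than $V/\eta$. The input is then stable at $C$, and no busy period is longer than $V/\eta$. Thus a busy period meets at most one pattern, and every stretch or burst finds the server in the state of the reference system.

We measure time relative to a pattern, so that the observation time $t$ is uniform over one period. In each case $\mathcal A'$ is a set of paths with a stretch in a prescribed position, and $\mathcal A''$ is a set with a burst in a prescribed position. If Lemma~\ref{lm:splice} applies for a value of $t$, then the probability defining $\bar p_S$, conditional on that value, is at least $\min\{\P(\mathcal A'),\P(\mathcal A'')\}$.

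\subsubsection{The constant $\gamma^2$}
We begin with the converse of Theorem~\ref{th:any}.

\begin{theorem}{(\textsc{Optimality of $\gamma^2$})}\label{th:golden}
Let $1\leq\kappa<\gamma^2$. There is a GPS server of capacity $1$ with finitely many classes and stable stationary input, whose through flow is independent of the cross traffic, and there are $\sigma\geq0$ and $d,q>0$, such that
\begin{enumerate}
\item $B_1(t)\leq\sigma$ at all times, and
\item $\bar p_S(\sigma,0)\geq\bar p_S(\sigma,d)\geq q$ for every service process $S$ for capacity $\kappa$.
\end{enumerate}
If $\kappa<2$, then one can take $\sigma=0$.
\end{theorem}

\medskip

For $\kappa<2$ the through flow is thus never queued, and yet every service process predicts a delay on a server that is $\kappa$ times faster. In the construction, the spliced path causes a backlog in one cross class. This backlog helps to cause one in the next class, and so on over ever shorter intervals, until the backlogged classes slow down the through flow's burst.

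\begin{IEEEproof}
\textit{Weights.} Since $1\leq\kappa<\gamma^2$, we have $(\kappa-1)^2<\kappa$. Choose $\rho$ and $\rho_1$ with $(\kappa-1)^2/\kappa<\rho<\rho_1<1$. If $\kappa<2$, choose them so that also $\kappa\rho<\rho_1$. Next choose $\phi_2>0$ with
\begin{equation*}
1+\phi_2>\kappa-\rho\qquad\textrm{and}\qquad\theta:=\Big(\frac\kappa\rho-1\Big)(\kappa-1)\frac{\phi_2}{1+\phi_2}<1~.
\end{equation*}
This is possible because, as $\phi_2$ decreases to $[\kappa-\rho-1]_+$, the value $\theta$ tends to $(\kappa-1)[\kappa-\rho-1]_+/\rho<1$.

Let $\phi_3=1$. There are also $K$ \textit{small} classes, each of weight $\nu>0$, where $(\kappa-\rho)(1+\nu)\leq1+\phi_2$. Write $W_k:=1+\phi_2+k\nu$, and fix an integer $k_0\geq1$ with $W_{k_0}\geq\kappa(1+\nu)$. Choose $\phi_1$ so large that
\begin{equation}
\frac{\kappa\phi_2}{\phi_1+\phi_2}+\theta<1\qquad\textrm{and}\qquad\frac{\phi_1}{\phi_1+W_{k_0+1}}\geq\rho_1~.\label{eq:phi1}
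\end{equation}
Let $K$ be the least positive integer with $\rho_2:=\kappa\phi_1/(\phi_1+W_K)<\rho_1$. Then $K\geq k_0+2$, and $\rho_2\to\rho_1$ as $\phi_1\to\infty$. If $\kappa<2$, we take $\phi_1$ so large that $\rho_2\geq\kappa\rho$. The through flow's guaranteed rate at capacity $1$ is then at least $\rho$.

\textit{The pattern.} Let $t_0:=\kappa/\rho$ and $t_k:=t_{k-1}+\tau_k$, with durations $\tau_k>0$ chosen below.
\begin{itemize}
\item Class $2$ sends at rate $1$ on $[0,1]$ and at rate $\phi_2/(1+\phi_2)$ on $[1,t_0]$.
\item Class $3$ sends at rate $\kappa+1$ on $[1,t_K]$.
\item The $k$-th small class sends at rate $\nu/(1+\nu)$ on $[t_{k-1},t_k]$.
\end{itemize}
In the reference system, which has capacity $1$, only class $3$ is ever backlogged.

The \textit{prelude} is the through-flow path with rate $\kappa\phi_1/(\phi_1+\phi_2)$ on $[0,1]$, rate $\rho$ on $[t_0,t_{k_0}]$, and rate $0$ elsewhere. Run the pattern and the prelude at capacity $\kappa$. The prelude is never queued: on $[0,1]$ it sends exactly its share, and later Eq.~(\ref{eq:phi1}) applies. Class $2$ builds the backlog $1-\kappa\phi_2/(\phi_1+\phi_2)$ by time $1$, and loses $\theta$ by time $t_0$. It is thus backlogged at $t_0$.

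Suppose that classes $2$ and $3$ and the first $k-1$ small classes are backlogged at $t_{k-1}$. If $\tau_k$ is small enough, they remain so up to and including $t_k$. The share of the $k$-th small class is then $(\kappa-\rho)\nu/W_k$ if $k\leq k_0$, and $\kappa\nu/W_k$ if $k>k_0$. In both cases it is below $\nu/(1+\nu)$, so this class is also backlogged at $t_k$. By induction we can choose the $\tau_k$ so that all cross classes are backlogged at $t_K$, and so that
\begin{equation}
\sum_{k=k_0+2}^K\tau_k\leq\sigma_0:=\frac{\rho\,\tau_{k_0+1}}2~.\label{eq:late}
\end{equation}

\textit{The through flow.} Let $\sigma:=0$ if $\kappa<2$, and $\sigma:=\sigma_0$ otherwise. Choose $0<\ell\leq\min\{\sigma_0,\tau_1,\dots,\tau_K\}$ so small that all the above cross backlogs at $t_K$ exceed $2\kappa\ell$. A stretch has rate $\rho$ and length $t_K+2\ell+1$. A burst has rate $\rho_1+\sigma/\ell$ and length $\ell$, so its volume is at most $\rho\,\tau_{k_0+1}$.

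\textit{The true backlog.} At capacity $1$, a burst competes with class $3$ and with at most two other cross classes. Their total weight is at most $W_2\leq W_{k_0+1}$. By Eq.~(\ref{eq:phi1}), the arriving burst is served at rate at least $\rho_1$ whenever it is backlogged. Hence its backlog is at most $\sigma$.

If $\kappa<2$, a stretch is within the guaranteed rate and is never queued. Otherwise let $\zeta$ be the total service rate of the small classes with $k\geq k_0+2$. While the through flow is backlogged, Eq.~(\ref{eq:phi1}) gives $x_1\geq\rho(1-\zeta)$, and so $\dot B_1\leq\zeta$. By Eq.~(\ref{eq:late}), the integral of $\zeta$ over a busy period is at most $\sigma$. This proves 1).

\textit{The SNC bound.} Choose $d\in(0,\ell/2)$ so small that
\begin{equation}
(\rho_1+\sigma/\ell)(\ell-2d)-\rho_2\ell>\sigma~.\label{eq:d}
\end{equation}
Let $t\in[t_K+\ell,t_K+2\ell]$. Let $\mathcal A'$ consist of the paths with a stretch covering $[0,t]$, and let $\mathcal A''$ consist of those with a burst starting in $[t-\ell,t-\ell+d]$. Given $A''$, let $\tilde A$ be the prelude followed by this burst.

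At capacity $\kappa$ all cross classes are backlogged on $[t_K,t]$, so the burst is served at rate at most $\rho_2$. Eq.~(\ref{eq:d}) then gives $\tilde A(t-d)-\tilde D(t)>\sigma$.

For $s\geq t_{k_0}$, Eq.~(\ref{eq:env}) holds by comparison with $A''$. For $s<t_{k_0}$, the prelude sends at most $\rho(t_{k_0}-[s]_+)$ after time $s$, because $\rho t_0=\kappa$ and $\rho\leq\kappa$. The burst adds at most $\rho\,\tau_{k_0+1}\leq\rho(t-d-t_{k_0})$. Hence Eq.~(\ref{eq:env}) holds by comparison with $A'$.

The admissible $t$ have positive probability, and $\P(\mathcal A')$ and $\P(\mathcal A'')$ are bounded away from zero. Lemma~\ref{lm:splice} now gives 2).
\end{IEEEproof}

\subsubsection{Three independent classes}
The previous construction uses many coordinated cross classes. Theorem~\ref{th:two} already breaks down with two independent ones. We have not optimized the constant below.

\begin{theorem}{(\textsc{Failure for Three Classes})}\label{th:three}
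There is a GPS server of capacity $C$ with three mutually independent stationary classes and stable input, and there are $d,q>0$, such that the through flow's delay never exceeds $d$, whereas $\bar p_S(0,d)\geq q$ for every service process $S$ for capacity $1.01\,C$.
\end{theorem}

\begin{IEEEproof}
Let $C=36$, $(\phi_1,\phi_2,\phi_3)=(1,1,4)$, and $d=30$. Class $2$ sends at the constant rate $12$. The pattern of class $3$ has rate $20$ on $[-\Lambda,0)$, rate $24$ on $[0,1)\cup[5,30)$, and rate $0$ elsewhere, where $\Lambda>40$ is large. A stretch has rate $6$ and length $\Lambda+32$. A burst has volume $236$ and is sent at a constant rate over a time $0.01$.

Class $3$ and the stretches are within their guaranteed rates, so they are never queued. Classes $1$ and $2$ share the capacity $2h$, where $h:=(36-a_3)/2\in\{6,8,18\}$. The reference system is always empty.

Suppose that a burst starts at time $s$ and is not fully served by $s+30$. Then $x_1+x_2=2h$ and $x_2\leq h$ on $(s,s+30)$, and $D_2(s,u)\leq12(u-s)$. Hence $D_1(s,s+30)\geq180+f(s)$, where
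\begin{equation*}
f(s):=\int_s^{s+30}(h-6)+\max_{s\leq u\leq s+30}\int_s^u(h-12)~.
\end{equation*}
We have $f\geq57$ everywhere:
\begin{itemize}
\item For $s\in[0,1]$, taking $u=5$ gives $f(s)\geq48+18$.
\item For $s\in[-25,0]$, taking $u\in\{s,5\}$ gives $f(s)\geq48+2|s|+[18-4|s|]_+\geq57$.
\item For $s\in[-29,-25]$, we have $f(s)\geq2|s|+12(29-|s|)\geq58$.
\item Every other window has $h=18$ for at least $5$ time units, or $h\geq8$ for at least $29$. Thus $f(s)\geq58$.
\end{itemize}
The burst would then receive $237>236$ units of service, a contradiction. So the delay never exceeds $30$.

Now take capacity $36.36$ and $t\in[30.02,30.03]$. Let $\mathcal A'$ consist of the paths with a stretch covering $[-\Lambda,t]$, and let $\mathcal A''$ consist of those with a burst inside $[0,0.02]$. Let $\tilde A$ send at rate $6$ on $[-\Lambda,-40]$ and then send the burst of $A''$. Eq.~(\ref{eq:env}) holds because $236\leq6\cdot40$.

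On $[-\Lambda,-40]$ class $2$ is served at rate $10.36<12$. For large $\Lambda$ it therefore remains backlogged until $t$. On $[0,t]$ the through flow is then served at rate at most $h+0.18$, and it receives at most
\begin{equation*}
228+30\cdot0.18+0.03\cdot18.18<236~.
\end{equation*}
Thus $\tilde A(t-30)>\tilde D(t)$, and Lemma~\ref{lm:splice} applies as before.
\end{IEEEproof}

\subsubsection{The factor $1/\eps$}
Lastly we make the example from Section~\ref{sec:step} quantitative.

\begin{theorem}{(\textsc{Optimality of the Order $1/\eps$})}\label{th:eps}
For every $0<\eps<1/12$ there is a GPS server of capacity $C$ with two independent stationary classes and stable input, such that every service process $S$ for capacity $(1+\eps)C$ satisfies
\begin{equation*}
\bar p_S(0,0)\geq\Big(\frac1{24\eps}-\frac12\Big)\,p_C(0,0)>0~.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Let $C=2$, $\phi_1=\phi_2$, and $T:=1/(4\eps)$. The pattern of class $2$ has rate $2$ on $[0,1)$ and rate $1-2\eps$ on $[1,T)$. A stretch has rate $1$ and length $T+1$. A burst has rate $1+2\eps$ and length $1$. Let $\Pi_1$ and $\Pi_2$ be the periods of the two classes.

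A stretch is never queued. A burst is queued exactly when it overlaps $(0,1)$, and it is fully served within $2$ time units of its start. Hence $B_1(t)>0$ requires that $t\in[0,3]$ and that a burst started in $[t-2,t]$. This gives $0<p_C(0,0)\leq6/(\Pi_1\Pi_2)$.

Now take capacity $2+2\eps$ and $t\in[3,T)$. Let $\mathcal A'$ consist of the paths with a stretch covering $[0,t]$, and let $\mathcal A''$ consist of those with a burst starting at some $u\in(t-1,t)$. Both sets have probability at least $1/\Pi_1$. Let $\tilde A$ send at rate $1$ on $[0,u-2\eps]$ and then send the burst. Eq.~(\ref{eq:env}) holds with $d=0$.

The total backlog at time $t$ is at least
\begin{equation*}
(t-2\eps)+2+(1-2\eps)(t-1)-(2+2\eps)t=1-4\eps t>0~.
\end{equation*}
If all of it belonged to class $2$, then just before $t$ the burst would be served at rate at most $1+\eps<1+2\eps$, and it would be backlogged too. Thus $\tilde A(t)>\tilde D(t)$. Lemma~\ref{lm:splice} gives $\bar p_S(0,0)\geq(T-3)/(\Pi_1\Pi_2)$, and the claim follows.
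\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We have determined how much SNC loses by describing a fluid GPS server with a service process. For two independent classes with stationary cross traffic, the loss is at most a factor $1+\eps$ in capacity together with a factor $1+1/\eps$ in probability. The open question of~\cite{CPS} thus has a positive answer in the model in which it was posed.

From three classes on, the concern expressed there is justified: separating the service from the flow's own arrivals can cost a fixed fraction of capacity, whichever service process is used. The capacity factor never needs to exceed $(3+\sqrt5)/2$, and for backlog bounds with unrestricted cross traffic no smaller constant will do.

Several constants remain open. For delay alone and stationary traffic, our results place the price between $2$ and $(3+\sqrt5)/2$. For mutually independent stationary classes they place it between $1.01$ and $(3+\sqrt5)/2$. Our lower bounds use periodic traffic, and we do not know whether the price is $1$ for three or more independent classes of Markov-modulated On-Off sources.

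\appendix

\subsection{Extension to Tandem Networks}
Let the through flow cross $H$ GPS servers in series. Each has its own capacity and weights, and its own cross traffic, which enters and leaves at that server. Here $C$ denotes the vector of capacities, and $p_C$ is defined with the departures from the last server. We assume that all servers are stable at both capacity vectors being compared.

\begin{corollary}{(\textsc{End-to-End Tightness})}\label{cor:tandem}
\begin{enumerate}
\item Let $S$ be the convolution of the servers' processes $S^0$. Then $p_{\gamma^2C}\leq\bar p_S\leq p_C$.
\item Let each server have two classes, let the cross flows be stationary, and let all flows be mutually independent. Let $S$ be the convolution of the servers' processes $S_{(1+\eps)C}$. Then $p_{(1+\eps)C}\leq\bar p_S\leq(1+1/\eps)^H\,p_C$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The convolution $S*S'(s,t):=\inf_{s\leq u\leq t}\{S(s,u)+S'(u,t)\}$ is associative and monotone. Hence lower bounds $D_1\geq A_1*S$ and upper bounds $D_1\leq A_1*U$ both compose along the path. This gives 1) from Eq.~(\ref{eq:sandwich}), as well as the first inequality in 2).

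For the second inequality in 2), replace $S_{(1+\eps)C}$ by $U_C$ from Eq.~(\ref{eq:U}), one server at a time. Condition on all flows except that server's cross traffic. By continuity, the event defining the bound then says that $S_{(1+\eps)C}(s,t)<z(s,t)$ for some rational $s\leq t\leq0$, with $z$ deterministic. By Eq.~(\ref{eq:lowS}) and Lemma~\ref{lm:shift}, its probability is at most $1+1/\eps$ times the probability after the replacement. After $H$ replacements, the remaining probability is at most $p_C$.
\end{IEEEproof}

\subsection{Review of Auxiliary Results}
The following monotonicity property is known (see~\cite{BL}, Section VI). We include a short proof.

\begin{lemma}{(\textsc{Monotonicity of GPS})}\label{lm:mono}
Consider two GPS servers with the same weights, stable inputs, capacities $C\geq C'$, and arrival rates $a_j\leq a_j'$. Then $B_j\leq B_j'$ for all $j$.
\end{lemma}

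\begin{IEEEproof}
Let $E:=\{j:B_j>B_j'\}$. The sum $\sum_j[B_j-B_j']_+$ vanishes at arbitrarily early times, and its derivative is a.e.\ at most $\sum_{j\in E}(x_j'-x_j)$. We show that this is non-positive when $E\neq\emptyset$. If $y'\leq y$, then $x_j'\leq\phi_jy=x_j$ for all $j\in E$. Suppose that $y'>y$. A class $j\notin E$ either has $B_j'>0$ or is empty in both systems, and in both cases $x_j'\geq x_j$ a.e. Therefore
\begin{equation*}
\sum_{j\in E}x_j'\leq C'-\sum_{j\notin E}x_j'\leq C-\sum_{j\notin E}x_j=\sum_{j\in E}x_j~,
\end{equation*}
which completes the proof.
\end{IEEEproof}

\begin{theorem}{(\textsc{Maximal Ergodic Inequality})} (Wiener; see~\cite{Krengel}, Chapter 1)\label{th:max}
Let $\xi(b)$, $b\in\mathbb R$, be a non-negative, jointly measurable, strictly stationary process. Then for all $\alpha>0$
\begin{equation*}
\P\left(\sup_{\Lambda>0}\frac1\Lambda\int_0^\Lambda\xi(b)\,db\geq\alpha\right)\leq\frac{E[\xi(0)]}\alpha~.
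\end{equation*}
\end{theorem}

\end{document}
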